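# Minimax Optimal Model-Free Reinforcement Learning with Temporal Logic Specifications after a Polynomial Burn-In

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how much accuracy a learner loses by not storing a model when it synthesizes policies for Linear Temporal Logic (LTL) tasks. We consider a finite Markov Decision Process (MDP) sampled in sweeps, each giving one successor of every state-action pair. The loss is either the odds of violating the task, or the long-run frequency of bad states of its Deterministic Rabin Automaton (DRA). The second loss remains meaningful when no Accepting Maximal End Component (AMEC) exists.

We develop a tabular reduced variance algorithm that reads $N+N'$ sweeps once and stores $O(\log N)$ bits per product state-action pair. If $\Lambda/p\le N'\le N$, then with high probability its policy is optimal within a factor $1+\Lambda/(pN')$ *for the empirical MDP of $N$ sweeps*, which it never stores. Here $p$ is the unknown smallest nonzero transition probability, and $\Lambda$ is a polynomial of high degree in the problem size and logarithmic terms. No horizon, mixing time, bias span or action gap appears.

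Consequently, $\tilde O(|\mathcal S|^3|Q|^2|\mathcal A|/(p\epsilon^2))$ samples give relative error $\epsilon\le1/\Lambda$, where $\mathcal S$, $Q$ and $\mathcal A$ are the MDP states, DRA states and actions. We prove a lower bound that matches this up to a logarithmic factor, even for learners with unlimited memory. The estimate of the optimal loss also attains the Cramér–Rao variance asymptotically, wherever that loss is differentiable in the transition probabilities.

## KEYWORDS

Linear Temporal Logic, Model-Free Reinforcement Learning, Variance Reduction, Sample Complexity

## 1 INTRODUCTION

A robot that must satisfy an LTL task under unknown dynamics can use its data in two ways. A model-based learner counts transitions and plans in the resulting empirical MDP. A model-free learner keeps a few numbers per state-action pair and discards each sample after use.

Gao, Hajinezhad, Zhang, Kantaros and Zavlanos [11] proposed variance reduction for the second approach. Their aims were to maximize the satisfaction probability and, when no AMEC exists, to minimize how often the robot enters bad DRA states. Their convergence result concerns stationary points of a training loss. It leaves open how good the learned policy is, and whether variance reduction can make up for the missing model.

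In this paper, we show that it can, in finite MDPs sampled in sweeps and after a polynomial burn-in. A model-based learner with $N$ sweeps has statistical error of order $N^{-1/2}$. With $N^{3/4}$ extra sweeps, our algorithm solves that learner's empirical MDP to relative error $\tilde O(N^{-3/4})$, in one pass and with memory linear in the size of a Q-table (Theorem 4.4). The hidden factor is polynomial in the problem size and in $1/p$, although hitting times can be exponentially long and the optimal loss exponentially small. We deduce that the algorithm is minimax optimal up to a logarithmic factor for inverse polynomially small $\epsilon$ (Corollary 5.1 and Theorem 5.2). It is also asymptotically efficient wherever the optimal loss is differentiable (Corollary 5.3).

The method has two parts. A coarse solver reshapes the costs along cuts of the state space and reaches relative error $\gamma$. Then the $N$ sweeps are used only to average the temporal differences of the accumulated shaping function. Adding these averages to the costs changes the value of no policy *in the empirical MDP*. After the coarse value is subtracted, the remaining problem has an optimum only $O(\gamma)$ times the original one. Solving it coarsely therefore gives error $O(\gamma^2)$.

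The closest works on learning with LTL specifications are the following. Without a parameter such as $p$, general LTL objectives admit no finite sample guarantee [24]. Known guarantees depend on $p$ or on a recurrence time [1, 18]. The model-free delayed Q-learning method of [6] has an exponential bound. The reward translations of [4, 13] need parameters that depend on the unknown MDP, and [13] also shows that Rabin-based rewards can select wrong policies. Chang and Bansal [7] prove asymptotic convergence of Q-learning for reachability when there are no nonterminal end components. Even with a known model, value iteration can need exponentially many updates [8, 12].

The closest works on variance reduction treat discounted and average rewards. Building on SVRG [14], Sidford et al. [21] attain the discounted minimax rate. Khamaru et al. [15] give instance-dependent bounds with a burn-in that depends on the horizon. Zurek and Chen [25] and Chen, Lu and Zhang [9] attain the average-reward minimax rate in terms of the bias span, the latter with no burn-in. These bounds do not involve $p$ and are much better than ours when the span is small. For LTL tasks the span can be exponential, and an additive guarantee says little about rare violations. The goal of matching the empirical optimizer in one pass appears in Frostig et al. [10] for strongly convex problems, and in classical one-step estimation [23]. We know of no earlier result of this kind for LTL objectives.

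Our result has two limitations. It is tabular, so it does not cover the neural networks of [11]. Also, the burn-in is too large for practical use, and we do not claim optimality at constant $\epsilon$.

Section 2 defines the problem and Section 3 presents the algorithm. Section 4 analyzes it, and Section 5 establishes statistical optimality.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

Vector inequalities and absolute values are entrywise. We write $a=b\pm e$ for $|a-b|\le e$. Constants in $O(\cdot)$ are absolute unless the MDP is held fixed.

### 2.1 LTL Specifications

An LTL formula $\phi$ over propositions $\mathcal{AP}$ is given by an equivalent DRA [3].

**Definition 2.1 (DRA).** A DRA consists of a finite set $Q$, an initial state $q^0$, a map $\delta:Q\times2^{\mathcal{AP}}\to Q$, and $k\ge1$ pairs $(\mathcal G_j,\mathcal B_j)$ of subsets of $Q$. A run is accepting if, for some $j$, it visits $\mathcal G_j$ infinitely often and $\mathcal B_j$ finitely often.

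### 2.2 MDP Robot Model

**Definition 2.2 (Labeled MDP and product).** A labeled MDP has finite sets $\mathcal S$ and $\mathcal A$, an initial state $s^0$, a kernel $P(s,a,s')$ and a labeling $L:\mathcal S\to2^{\mathcal{AP}}$. Its product with the DRA starts at $(s^0,\delta(q^0,L(s^0)))$. Under action $a$, it moves from $(s,q)$ to $(s',\delta(q,L(s')))$ with probability $P(s,a,s')$.

Only $P$ is unknown, and $p$ denotes its smallest nonzero entry. We set
$$n=|\mathcal S||Q|,\qquad m=n(|\mathcal A|+1).$$
Subsets of $Q$ are identified with the corresponding sets of product states. Policies may be randomized and history dependent.

An *end component* is a nonempty set of state-action pairs that is closed under transitions and strongly connected. A maximal one is called a MEC. Under every policy, the pairs used infinitely often almost surely form an end component [3].

**Definition 2.3 (Sweep).** A sweep contains one sample from $P(s,a,\cdot)$ for each $(s,a)$. All samples are independent.

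Since $\delta$ and $L$ are known, a sweep supplies a successor for every product pair. Sweeps can come from a simulator. They can also come from one exploring trajectory, by keeping the first successor of each pair until all pairs have been tried.

### 2.3 Ratio Problems

Consider a strongly connected MDP with at most $n$ states and $m$ pairs. Pair $i$ starts at state $u_i$ and has successor law $P_i$. For a function $V$ on states, define
$$(D_PV)_i=\sum_vP_i(v)\big(V(v)-V(u_i)\big),\qquad (|D_P|V)_i=\sum_vP_i(v)\,|V(v)-V(u_i)|.$$
A *circulation* is a vector $x\ge0$ with $\langle D_PV,x\rangle=0$ for all $V$. A stationary policy is *positive* if it gives every available action positive probability. Its stationary pair frequencies $x^\pi$ form a positive circulation. Every positive circulation is a multiple of some $x^\pi$.

**Definition 2.4 (Ratio problem).** Given $c,d\ge0$ with $d\ne0$, let
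$$\rho_P(c,\pi)=\frac{\langle c,x^\pi\rangle}{\langle d,x^\pi\rangle},\qquad \rho_P^*(c)=\inf_{\pi\text{ positive}}\rho_P(c,\pi).$$

We also use $\rho_P(c,\pi)$ for signed $c$. Positive circulations are dense among circulations. Moreover, every circulation is a nonnegative combination of frequency vectors of recurrent classes of deterministic stationary policies [19]. Hence $\rho_P^*(c)$ is the minimum ratio over circulations with $\langle d,x\rangle>0$, and one such recurrent class attains it.

In particular, $\rho_P^*(c)=0$ exactly when some end component of zero-cost pairs contains a pair with $d_i>0$. We call this a *free component*. Its existence depends only on the supports of $P$, $c$ and $d$.

### 2.4 Problem Definition

The *satisfaction loss* of a policy is
$$J_P(\pi)=\mathbb P_\pi(\neg\phi)/\mathbb P_\pi(\phi).$$
Minimizing it within a factor $1+\epsilon$ optimizes both $\mathbb P_\pi(\phi)$ and $\mathbb P_\pi(\neg\phi)$ within that factor. If no AMEC is reachable, this loss is infinite and the learner only has to report that fact.

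For the *violation loss*, fix a pair $(\mathcal G,\mathcal B)$. Let $\nu$ be the upper limit of the frequency of visits to $\mathcal B$ if the run visits $\mathcal G$ infinitely often, and let $\nu=1$ otherwise. Set
$$J_P(\pi)=\mathbb E_\pi[\nu].$$
This also covers the deadlock resets of [11]: redirect each blocked automaton transition to a marked copy of its source, and put the copies in $\mathcal B$.

In both cases, let $J_P^*=\inf_\pi J_P(\pi)$.

**Problem 1.** Read a stream of sweeps once, using $O(m)$ words of logarithmic length. Find a policy whose loss is as close to $J_P^*$, in relative terms, as a learner with unlimited memory can guarantee.

## 3 PROPOSED ALGORITHM

### 3.1 Model-Free RL Problem

We reduce both losses to ratio problems by standard end component arguments [3]. Discard the unreachable product states. The *stopping problem* adds at every state an action *stop* that leads to the initial state, which makes the MDP strongly connected. All other actions have $c=d=0$.

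*Satisfaction loss.* Let $W_j$ be the union of the end components that avoid $\mathcal B_j$ and meet $\mathcal G_j$, and let $W=\bigcup_jW_j$. Stopping has $(c,d)=(0,1)$ in $W$ and $(1,0)$ elsewhere.

After stopping in $W$, the robot always takes the least $j$ for which its state lies in $W_j$, and plays uniformly in the maximal such component. This index never increases. So every bottom class of the resulting chain is a whole accepting component, and $\phi$ holds almost surely.

*Violation loss.* Each MEC $C$ that meets $\mathcal G$ defines a *component problem*, with $c_i=\mathbf 1[u_i\in\mathcal B]$ and $d_i=1$. Let $f(u)$ be its optimum for $u\in C$, and let $f(u)=1$ at all other states. Stopping at $u$ has $(c,d)=(f(u),1)$.

After stopping in $C$, the robot follows a policy $\pi_C$. If the optimum is positive, $\pi_C$ is a positive policy, so $\nu$ equals its ratio almost surely.

If the optimum is zero, $\pi_C$ plays uniformly in a free component when it is in one fixed such component, and uniformly in $C$ otherwise. During the time windows $[j^2,j^2+n)$ it always plays uniformly in $C$. Each window reaches $\mathcal G$ with conditional probability bounded away from zero, so $\mathcal G$ is visited infinitely often. The expected number of visits to $\mathcal B$ by time $t$ is $O(\sqrt t)$ for the fixed MDP. Markov's inequality and the Borel–Cantelli lemma along $t=2^j$ give $\nu=0$ almost surely. We assign this policy ratio zero.

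A *composite policy* follows a policy $\pi_0$ of the stopping problem until it first selects *stop*. It then continues as above, or arbitrarily where nothing was prescribed. Here $\pi_0$ is positive, or is uniform on a free component and has ratio zero. Such a component contains the initial state. Let $\bar J_P(\pi)$ be the ratio of $\pi_0$, with the component optima in $f$ replaced by the ratios of the policies $\pi_C$.

**Lemma 3.1.** *Suppose $J_P^*<\infty$. Every composite policy satisfies $J_P(\pi)\le\bar J_P(\pi)$, and $J_P^*$ is the optimum of the stopping problem.*

*Proof.* By renewal, the ratio of $\pi_0$ is the expected $c$ of its first stop divided by the expected $d$. This gives the first claim, and shows that $J_P^*$ is at most the optimum.

Conversely, run any policy for $t$ steps and stop at the current state $X_t$. The expected pair counts form a circulation, so their ratio is at least the optimum. For the satisfaction loss, almost every accepting run eventually stays in $W$. Hence $\liminf_t\mathbb P(X_t\in W)\ge\mathbb P(\phi)$, as required.

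For the violation loss, almost every run eventually uses only the pairs of one MEC. By the martingale strong law, all limit points of its pair frequencies are circulations of that MEC. Thus $\nu\ge\lim_tf(X_t)$ almost surely, and bounded convergence finishes the proof. □

### 3.2 Reduced Variance RL Algorithm

The algorithm receives budgets $N'\le N$. It uses neither $p$ nor a confidence level. Set
$$\omega=N^{-n},\quad \theta=\frac1{48n^3},\quad K=\lceil12m\ln N\rceil,\quad T=\Big\lceil\frac{200\,mn\ln N}{\theta^2}\Big\rceil,\quad Z=5kn^2T.$$
The stream is divided into $Z$ batches, then $N$ *anchor sweeps*, then $Z$ more batches. Each batch has $N_b=\lfloor N'/(2Z)\rfloor$ sweeps. We write $\hat P$ for the empirical kernel of the anchor sweeps.

The routine $\mathtt{Backup}(U)$ consumes one batch. For every pair $i$, it returns the average $b_i$ of $\mathbf 1_U(v)-\mathbf 1_U(u_i)$ over the sampled successors $v$. The sets needed in Section 3.1 can be found with this routine in $O(m)$ words (Appendix C).

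Problems with a free component need no further work. In the others, we *pad* the costs by adding $\omega^3$ to every entry.

**Algorithm 1: Policy generation**

1. Using the first $Z$ batches, find the sets of Section 3.1. Run $\mathtt{Balance}$ on each component problem. Then run it on the stopping problem, using the returned values $g$ as the component optima in $f$.
2. For all these problems at once, average $V(v)-V(u_i)$ over the anchor sweeps. This gives the tables $D_{\hat P}V$.
3. Using the last $Z$ batches, run $\mathtt{Refine}$ on each component problem with its cost unchanged. Then run it on the stopping problem, using the refined estimates in $f$.
4. Return the composite policy $\pi$ and the last estimate $\hat J$. If the stopping problem has a free component, $\hat J=0$.

For the satisfaction loss there are no component problems, and the stopping cost does not change. If the algorithm runs out of batches, it returns an arbitrary answer.

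**Algorithm 2: $\mathtt{Balance}(c)$**

1. Set $z\leftarrow c$, $g\leftarrow0$ and $V\leftarrow0$.
2. While $\mathtt{FindCut}(z)$ returns a pair $(U,b)$, make a *cut step*:
$$\alpha=\frac{\theta\,\mathrm{sign}(\sum_ib_i/z_i)}{2\sum_i|b_i|/z_i},\qquad z\leftarrow z+\alpha b,\qquad V\leftarrow V+\alpha\mathbf 1_U.$$
3. If fewer than $K$ *level steps* have been made, make one and return to line 2:
$$\Delta=\frac1{2\sum_id_i/z_i},\qquad z\leftarrow z-\Delta d,\qquad g\leftarrow g+\Delta.$$
4. Return $g$, $V$ and the policy that, at each state, selects pair $i$ with probability proportional to $1/z_i$.

With $z^t,g^t$ denoting the values before step $t$ of either kind, the routine also keeps the running sums
$$h=\theta\sum_tz^t,\qquad \bar g=\theta\sum_tg^t,\qquad \tau=\theta\cdot(\text{number of steps}).$$

**Algorithm 3: $\mathtt{FindCut}(z)$**

Let $U$ contain one arbitrary state. While $U$ is not the whole state space:

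1. Set $b\leftarrow\mathtt{Backup}(U)$.
2. If $|\sum_ib_i/z_i|>\theta\sum_i|b_i|/z_i$, return $(U,b)$.
3. Add to $U$ a state $v\notin U$ that maximizes $\sum_{i:u_i=v}b_i/z_i$.

If the loop ends, return nothing.

**Algorithm 4: $\mathtt{Refine}(\hat c)$, following $\mathtt{Balance}(c)$**

1. Set $\sigma=\max_ic_i/\hat c_i$ and $r=\sigma\hat c+D_{\hat P}V-gd$.
2. Set $\lambda=1/N+\max\{0,\max_i(-r_i/h_i)\}$ and $c'=r+\lambda h$.
3. Run a new copy of $\mathtt{Balance}(c')$, obtaining a policy $\pi$ and a value $g'$.
4. Return $\pi$ and the estimate $\dfrac{g+\lambda\bar g+g'}{\sigma(1+\lambda\tau)}$.

The cut steps are sampled potential-based shaping [16]. Their alternation with level steps is a method of centers [20], and barrier steps along cuts have been used for minimum-cost flow [5]. Algorithm 3 builds a maximum adjacency order, as in [22].

The term $\lambda h$ in Algorithm 4 makes the residual cost positive. As we show next, up to second-order error it changes the ratios of all policies by the same increasing affine map.

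## 4 CONVERGENCE ANALYSIS

Fix $\beta\in(0,1/2)$ and $N\ge2$. For a sufficiently large absolute constant $C_0$, put
$$\ell=\ln(N/\beta),\qquad \Lambda=C_0\,k\,m^3n^{17}\ell^4.$$

**Assumption A.** $\Lambda/p\le N'\le N$.

The analysis uses the quantities
$$\eta=\sqrt{\frac{12\ell}{pN}},\qquad \zeta=2\sqrt{\frac{12\ell}{pN_b}},\qquad \gamma=\theta T\zeta.$$
Since $\theta T=O(mn^4\ell)$ and $Z=O(kmn^9\ell)$,
$$\gamma^2=O\Big(\frac{\Lambda}{C_0\,pN'}\Big).\tag{1}$$
Thus $\gamma$ is below any prescribed absolute constant when $C_0$ is large. We also have $\eta\le\zeta/2$, $N^{-1/2}\le\zeta\le\theta/200$ and $n\zeta\le\gamma$.

Let $\mathcal E$ be the event that $\hat P=(1\pm\eta)P$ entrywise and that the empirical kernel of every batch is $(1\pm\zeta/2)P$ entrywise. It involves at most $2N^2$ entries. By the multiplicative Chernoff bound, each fails with probability at most $2e^{-4\ell}$. Hence $\mathbb P(\mathcal E)\ge1-\beta$.

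From now on we assume Assumption A and $\mathcal E$. The rest of the argument is deterministic. Note that $P$ and $\hat P$ have the same support, and that their nonzero entries are at least $1/N$.

The first lemma is a form of the classical entrywise perturbation bound for Markov chains [17].

**Lemma 4.1.** *For every $c\ge0$ and positive $\pi$, the ratios $\rho_P(c,\pi)$ and $\rho_{\hat P}(c,\pi)$ are within a factor $\mu=\big(\frac{1+\eta}{1-\eta}\big)^n=1+O(n\eta)$ of each other.*

**Lemma 4.2.** *Let $c>0$ and $\max_ic_i/\min_ic_i\le\omega^{-7}$. Then $\mathtt{Balance}(c)$ ends within $T$ steps, and its output satisfies:*

1. *$z=c+D_PV-gd+E$, where $z>0$, $|E|\le\zeta h$ and $|D_P|V\le h$.*
2. *For every positive $\pi$, we have $\rho_P(z,\pi)\le2\rho_P(c,\pi)$ and $\rho_P(h,\pi)=(1\pm2\gamma)\tau\rho_P(c,\pi)-\bar g$.*
3. *Both $g$ and the ratio $\rho_P(c,\cdot)$ of the returned policy equal $(1\pm6\gamma)\rho_P^*(c)$.*

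The proofs are in Appendices A and B. The next lemma shows that one anchor squares the error, when the error is measured in the empirical MDP.

**Lemma 4.3.** *Suppose $\omega^3\le c_i\le3$ for all $i$, and $\hat c=(1\pm O(\gamma))c$. Then $\mathtt{Refine}(\hat c)$ makes at most $T$ steps. Its estimate and the ratio $\rho_{\hat P}(\hat c,\pi)$ of its policy both equal $(1\pm O(\gamma^2))\rho_{\hat P}^*(\hat c)$.*

*Proof.* We have $c\le\sigma\hat c\le(1+O(\gamma))c$. By Lemma 4.2(1),
$$r=z+(\sigma\hat c-c)+(D_{\hat P}-D_P)V-E,\tag{2}$$
and $|(D_{\hat P}-D_P)V|\le\eta|D_P|V\le\zeta h$. Therefore $r\ge-2\zeta h$. It follows that $\lambda\le3\zeta$ and $\lambda\tau\le3\gamma$.

We first check that Lemma 4.2 applies to $c'$. By construction, $c'_i\ge h_i/N\ge\theta\omega^4$. The frequencies $x^\circ$ of the uniform policy are all at least $(mN)^{-n}\ge\omega^2$. Equation (2) and Lemma 4.2(2) give $\langle c',x^\circ\rangle=O(1)$, so $c'_i=O(\omega^{-2})$. The entries of $c'$ are thus within a factor $O(\omega^{-6}/\theta)\le\omega^{-7}$ of each other.

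For any positive $\pi$, let $F(\pi)=\rho_{\hat P}(\sigma\hat c,\pi)$, and let $F^*$ be its infimum. Lemma 4.1 gives $\rho_P(c,\pi)=(1\pm O(\gamma))F(\pi)$. Since $D_{\hat P}V$ is orthogonal to every circulation of $\hat P$, we have the exact identity
$$\rho_{\hat P}(r,\pi)=F(\pi)-g.\tag{3}$$

By Lemma 4.2(2), $0\le\lambda\rho_P(h,\pi)\le O(\gamma)F(\pi)$. Replacing $P$ by $\hat P$ changes this quantity by a factor $1\pm O(\gamma)$. Using Lemma 4.2(2) again,
$$\lambda\rho_{\hat P}(h,\pi)=\lambda\tau F(\pi)-\lambda\bar g\pm O(\gamma^2)F(\pi).$$
Adding (3), we obtain for all positive $\pi$
$$\rho_{\hat P}(c',\pi)=\big(1+\lambda\tau\pm O(\gamma^2)\big)F(\pi)-g-\lambda\bar g.\tag{4}$$
Taking infima gives
$$\rho_{\hat P}^*(c')=\big(1+\lambda\tau\pm O(\gamma^2)\big)F^*-g-\lambda\bar g.\tag{5}$$
Lemma 4.2(3) gives $g\ge(1-O(\gamma))F^*$. Since $\bar g\ge0$, equation (5) implies $0\le\rho_{\hat P}^*(c')\le O(\gamma)F^*$.

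Now let $\pi$ and $g'$ come from $\mathtt{Balance}(c')$. By Lemmas 4.1 and 4.2(3), both $g'$ and $\rho_{\hat P}(c',\pi)$ equal
$$(1\pm O(\gamma))\rho_{\hat P}^*(c')=\rho_{\hat P}^*(c')\pm O(\gamma^2)F^*.$$
Substituting into (4) and (5) shows that $F(\pi)$ and $(g+\lambda\bar g+g')/(1+\lambda\tau)$ both equal $(1\pm O(\gamma^2))F^*$. Dividing by $\sigma$ completes the proof. □

**Theorem 4.4.** *Consider any finite labeled MDP, any DRA and either loss, and suppose Assumption A holds. Algorithm 1 reads at most $N+N'$ sweeps once, uses $O(m\log N)$ bits of working memory, and runs in time $N\cdot\mathrm{poly}(m,k,\log N)$. With probability at least $1-\beta$, it correctly reports whether $J_P^*=\infty$, and if not, its output satisfies:*

1. *In the empirical MDP of the $N$ anchor sweeps,*
$$J_{\hat P}(\pi)\le\Big(1+\frac{\Lambda}{pN'}\Big)J_{\hat P}^*,\qquad \hat J=\Big(1\pm\frac{\Lambda}{pN'}\Big)J_{\hat P}^*.$$
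2. *In the true MDP,*
$$J_P(\pi)\le\Big(1+O\Big(n\sqrt{\frac{\ell}{pN}}\Big)+\frac{\Lambda}{pN'}\Big)J_P^*.$$

*Proof.* On $\mathcal E$, the sets of Section 3.1 are found correctly and are the same for $P$ and $\hat P$. This settles the cases $J_P^*\in\{0,\infty\}$.

Next we bound the effect of padding, for either kernel. Every nonzero frequency in a recurrent class of a deterministic policy is at least $N^{-(n-1)}/n\ge\omega$. So positive component optima lie in $[\omega,1]$. If a problem has a positive optimum and its nonzero costs are at least $\omega/2$, an optimal recurrent class has $\langle c,x\rangle\ge\omega^2/2$. Padding therefore raises the optimum by a factor at most $1+2\omega=1+O(\gamma^2)$. It never lowers the ratio of a policy.

By Lemmas 4.1 and 4.2, the coarse component estimates are within a factor $1\pm O(\gamma)$ of the component optima under $\hat P$. By Lemma 4.3, the refined estimates and the ratios of the $\pi_C$ under $\hat P$ are within $1\pm O(\gamma^2)$ of those optima. In particular, all nonzero estimates lie in $[\omega/2,2]$.

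Hence Lemma 4.3 also applies to the stopping problem. Together with Lemma 3.1 for $\hat P$, it gives
$$\bar J_{\hat P}(\pi)\le(1+O(\gamma^2))J_{\hat P}^*,\qquad \hat J=(1\pm O(\gamma^2))J_{\hat P}^*.$$
Part 1 follows from (1) and Lemma 3.1.

For part 2, apply Lemma 4.1 once to the component problems and once to the stopping problem. This gives $\bar J_P(\pi)\le\mu^2\bar J_{\hat P}(\pi)$ and $J_{\hat P}^*\le\mu^2J_P^*$. Thus $J_P(\pi)\le\mu^4(1+O(\gamma^2))J_P^*$, as claimed.

Finally, each group of $Z$ batches serves at most $n+1$ problems. Each problem makes at most $2T$ calls to $\mathtt{FindCut}$, and each call uses at most $n$ batches. This totals at most $4n^2T$ batches and leaves $kn^2T$ for the graph computations. Appendix C shows that these suffice, and verifies the memory and time bounds. □

## 5 STATISTICAL OPTIMALITY

We compare Algorithm 1 with learners that have unlimited memory, first in the worst case and then on a fixed MDP.

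### 5.1 Case I: The Worst-Case MDP

Taking $N'=N$ in Theorem 4.4(2) gives the following.

**Corollary 5.1.** *There is an absolute constant $C_1$ such that, for $\epsilon\in(0,1)$ and*
$$pN\ge\frac{C_1n^2\ell}{\epsilon^2}+\frac{2\Lambda}{\epsilon},$$
*Algorithm 1 with $2N$ sweeps achieves $J_P(\pi)\le(1+\epsilon)J_P^*$ with probability at least $1-\beta$. For $\epsilon\le1/\Lambda$, the first term dominates, and $O\big(|\mathcal S|^3|Q|^2|\mathcal A|\,\ell/(p\epsilon^2)\big)$ samples suffice.*

Apart from $\ell$, every factor in this bound is necessary. The testing step in the proof is the standard one for bandits [2].

**Theorem 5.2.** *Let $|\mathcal S|$ be even, $|Q|\ge4$, $|\mathcal A|\ge2$, $p\le1/4$ and $\epsilon\le1/8$. There are an LTL formula with a one-pair DRA of size $|Q|$, and a family of MDPs with these parameters, such that the following holds for either loss. Any learner that achieves $J_P(\pi)\le(1+\epsilon)J_P^*$ with probability at least $7/8$ on every member uses*
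$$\Omega\big(|\mathcal S|^3|Q|^2|\mathcal A|/(p\epsilon^2)\big)$$
*samples in expectation on some member. This holds even if it knows $p$, has unlimited memory and chooses the sampled pairs adaptively.*

*Proof.* Write $|\mathcal S|=2w$ and $|Q|=r+3$, and put $\Delta=8\epsilon/(wr)\le1$. The states are $(j,b)\in\mathbb Z_w\times\{0,1\}$, starting from $(0,0)$. The proposition *lap* holds when $j=0$, and *alarm* holds when $b=1$.

Every action moves position $j$ to $j+1$. Each position has a hidden action $a_j^*$, which raises an alarm at the next state with probability $p$. Every other action does so with probability $p(1+\Delta)$. Let $\psi_0=\text{true}$ and
$$\psi_t=\bigcirc\big((\textit{alarm}\wedge\neg\textit{lap})\ \mathcal U\ (\textit{alarm}\wedge\textit{lap}\wedge\psi_{t-1})\big),\qquad \phi=\neg\psi_r.$$
The task fails exactly when the first $wr$ steps all raise alarms. Its DRA has an initial state, $r$ counting states, a safe sink and a failure sink. The set $\mathcal B$ contains only the failure sink, and $\mathcal G$ is its complement. For either loss, the guarantee implies a failure probability of at most $(1+\epsilon)p^{wr}$.

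Feeding the all-alarm history to a policy defines a random sequence of $wr$ actions. Let $Y$ be the fraction of them that differ from the hidden actions. The failure probability of the policy is
$$p^{wr}\,\mathbb E(1+\Delta)^{wrY}\ge p^{wr}(1+8\epsilon\,\mathbb EY).$$
So a successful policy has $\mathbb EY\le1/8$.

Draw the hidden actions independently and uniformly. From the learner's policy, draw such a sequence and a uniform lap, and let $\hat a_j$ be the action at position $j$ in that lap. Then
$$\frac1w\sum_j\mathbb P(\hat a_j=a_j^*)\ge\frac34.\tag{6}$$

Fix $j$ and the other hidden actions. Let $N_j$ count the samples taken at position $j$, and set $M=|\mathcal A|/(64p\Delta^2)$. Halt the learner if $N_j$ is about to exceed $M$. Compare the case $a_j^*=a$ with the MDP in which all actions at $j$ have alarm probability $p(1+\Delta)$. Each sample of $a$ at $j$ contributes at most $2p\Delta^2$ to the relative entropy of the second experiment with respect to the first. The chain rule, Pinsker's inequality and Jensen's inequality, averaged over $a$, give
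$$\mathbb P(\hat a_j=a_j^*,\ N_j\le M)\le\frac1{|\mathcal A|}+\sqrt{\frac{p\Delta^2M}{|\mathcal A|}}\le\frac58.$$
With (6), this yields $\sum_j\mathbb P(N_j>M)\ge w/8$. The expected number of samples is therefore at least $wM/8=2^{-15}w^3r^2|\mathcal A|/(p\epsilon^2)$. □

### 5.2 Case II: A Fixed MDP

Among kernels with a given support, a finite optimal loss is the minimum of finitely many rational functions, by Section 2.3 and Lemma 3.1. It is therefore differentiable almost everywhere.

**Corollary 5.3.** *Suppose the optimal loss is finite and differentiable at $P$, among kernels with the support of $P$. With $N'=\lceil N^{3/4}\rceil$ and $N\to\infty$,*
$$\sqrt{N+N'}\,(\hat J-J_P^*)\Rightarrow\mathcal N\Big(0,\ \sum_{s,a}\mathrm{Var}_{s'\sim P(s,a,\cdot)}\Big[\frac{\partial J_P^*}{\partial P(s,a,s')}\Big]\Big).$$
*This is the Cramér–Rao variance, so no regular estimator has a smaller asymptotic variance.*

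*Proof.* Theorem 4.4(1) with $\beta=1/N$ gives $\sqrt N(\hat J-J_{\hat P}^*)\to0$ in probability. The kernel $\hat P$ is the maximum likelihood estimator in a product of multinomial models. The delta method gives the stated limit for $J_{\hat P}^*$, and the convolution theorem gives its optimality [23, Chapters 3 and 8]. Finally, $(N+N')/N\to1$. □

The derivatives are defined up to a constant for each $(s,a)$, which does not affect the variances.

## 6 CONCLUSION

We showed that, for LTL tasks on finite MDPs sampled in sweeps, a learner with $O(m)$ words can reproduce the model-based solution up to an error of lower order than the statistical error. This holds for the satisfaction probability and for the violation frequency, whether or not AMECs exist. After a polynomial burn-in, the sample complexity is minimax optimal up to a logarithmic factor. We leave open how far the burn-in can be reduced and whether a similar result holds with function approximation.

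## A BALANCED CUTS AND PROOF OF LEMMA 4.1

For $x>0$ and a set $X$ of states, define
$$\mathrm{in}(X)=\sum_{u_i\notin X}x_iP_i(X),\qquad \mathrm{out}(X)=\sum_{u_i\in X}x_iP_i(X^c).$$
Put $I(X)=\mathrm{in}(X)-\mathrm{out}(X)=\langle D_P\mathbf 1_X,x\rangle$ and $w(X)=\mathrm{in}(X)+\mathrm{out}(X)$. Let $\pi$ choose pairs in proportion to $x$.

**Lemma A.1.** *Let $\kappa\ge1$. If $\mathrm{in}(X)\le\kappa\,\mathrm{out}(X)$ for all $X$, then a multiple of $x^\pi$ lies between $x$ and $\kappa^{n-1}x$.*

*Proof.* After scaling, $x_i^\pi=\chi(u_i)x_i$ with $\min\chi=1$. Let $\chi_-<\chi_+$ be consecutive values of $\chi$, and let $X=\{\chi\ge\chi_+\}$. The flows of $x^\pi$ into and out of $X$ are equal. Hence $\chi_+\mathrm{out}(X)\le\chi_-\mathrm{in}(X)$. Strong connectivity gives $\mathrm{out}(X)>0$, so $\chi_+\le\kappa\chi_-$. □

To prove Lemma 4.1, apply Lemma A.1 to the kernel $\hat P$, taking for $x$ the frequencies of $\pi$ under $P$. The hypothesis holds with $\kappa=(1+\eta)/(1-\eta)$.

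**Lemma A.2.** *If $\mathtt{FindCut}(z)$ returns nothing and $x_i=1/z_i$, then a multiple of $x^\pi$ lies between $x$ and $e^{1/2}x$.*

*Proof.* Let $v_1,v_2,\dots$ be the order in which states were added, and let $U_j=\{v_1,\dots,v_j\}$. On $\mathcal E$, every backup satisfies $|b-D_P\mathbf 1_U|\le\zeta|D_P\mathbf 1_U|$. Since no test succeeded, $|I(U_j)|\le2\theta w(U_j)$. Using $w=2\,\mathrm{in}-I$, we get
$$|I(U_j)|\le6\theta\,\mathrm{in}(U_j).$$

Let $f_j$ be the flow from $v_{j+1}$ into $U_j$. Put $\kappa=(1+\zeta)/(1-\zeta)$, so that $\kappa^n\le2$. By the selection rule, each state outside $U_j$ sends flow at most $\kappa f_j$ into $U_j$. In particular, $\mathrm{in}(U_j)\le n\kappa f_j$.

Fix $X$, and call $j$ a *switch* if $X$ separates $v_j$ from $v_{j+1}$. Let $e_j$ be the flow from $v_{j+1}$ to the other side of the cut $X$. At the first switch, $f_j\le e_j$. For consecutive switches $j'<j$, all of $U_j\setminus U_{j'}$ lies opposite $v_{j+1}$, so $f_j\le\kappa f_{j'}+e_j$.

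The $e_j$ sum to at most $w(X)$. Thus every switch has $f_j\le\kappa^{n-1}w(X)$, and so $|I(U_j)|\le12n\theta\,w(X)$.

Up to a constant, $\mathbf 1_X$ is a signed sum of the $\mathbf 1_{U_j}$ over switches. Hence
$$|I(X)|\le12n^2\theta\,w(X)=\frac{w(X)}{4n}.$$
Lemma A.1 applies with ratio $\frac{4n+1}{4n-1}$, whose $(n-1)$-th power is at most $e^{1/2}$. □

## B PROOF OF LEMMA 4.2

*Invariants.* A cut step has $|\alpha b_i|\le\theta z_i/2$, and a level step has $\Delta d_i\le z_i/2$. So $z$ stays positive. Write each step as
$$z^{t+1}=z^t+\alpha_tD_P\mathbf 1_{U_t}-\Delta_td+\xi^t,$$
where $\alpha_t=0$ or $\Delta_t=0$. The accuracy of the backups gives
$$|\alpha_tD_P\mathbf 1_{U_t}|\le\theta z^t,\qquad |\xi^t|\le\theta\zeta z^t.\tag{7}$$
Since $|D_P|\mathbf 1_U=|D_P\mathbf 1_U|$, summing (7) proves part 1.

For every circulation $x$,
$$\langle z^{t+1},x\rangle\le(1+\theta\zeta)\langle z^t,x\rangle-\Delta_t\langle d,x\rangle.\tag{8}$$
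For $t\le T$, this gives $\langle z^t,x\rangle\le e^\gamma\langle c,x\rangle\le2\langle c,x\rangle$. Summing the errors in (7), we obtain for every positive $\pi$
$$\rho_P(z^t,\pi)=(1\pm2\gamma)\rho_P(c,\pi)-g^t.\tag{9}$$
This proves part 2 once the number of steps is bounded.

*Number of steps.* Consider the potential $\Phi=\sum_i\ln z_i$. The uniform policy has all frequencies at least $\omega^2$, so $z_i^t\le2\omega^{-2}\max_jc_j$ for $t\le T$. During these steps, $\Phi$ exceeds its initial value by at most $m\ln(2\omega^{-9})\le10mn\ln N$.

In a cut step, put $y_i=\alpha b_i/z_i$. Then $\sum_i|y_i|=\theta/2$ and $\sum_iy_i>\theta^2/2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the potential rises by at least $\theta^2/4$. We use only the bound $\theta^2/8$, to leave room for rounding.

In a level step, the relative decreases of the entries sum to $1/2$, so $\Phi$ falls by less than $1$. The number of steps among the first $T$ is therefore at most
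$$K+\frac{8(10mn\ln N+K)}{\theta^2}<T.$$
Hence the routine ends before step $T$.

*Accuracy.* Whenever line 2 of Algorithm 2 ends, let $\pi$ be the current policy and define $\Delta$ as in line 3. Since $z\ge\Delta d$, Lemma A.2 gives
$$\Delta\le\rho_P^*(z)\le\rho_P(z,\pi)\le\frac{2m}{\sum_id_i/z_i}=4m\Delta.\tag{10}$$
By (8) and (10), a level step multiplies $\rho_P^*(z)$ by at most $e^{\theta\zeta-1/(4m)}$. A cut step multiplies it by at most $e^{\theta\zeta}$. At termination, therefore, $\rho_P^*(z)\le2N^{-3}\rho_P^*(c)$. By (10), the returned policy has $\rho_P(z,\pi)\le\gamma\rho_P^*(c)$.

Applying (9) to this policy gives $(1-2\gamma)\rho_P(c,\pi)\le g+\gamma\rho_P^*(c)$. Applying (9) to all positive policies, and using $z>0$, gives $g\le(1+2\gamma)\rho_P^*(c)$. For $\gamma\le1/12$, these two inequalities imply part 3. □

## C MEMORY AND FINITE PRECISION

*Graph computations.* On $\mathcal E$, the call $\mathtt{Backup}(\{v\})$ identifies all pairs at other states that can lead to $v$. Depth-first search on the reversed graph can repeat this call whenever it returns to $v$. So strongly connected components take at most $2n$ calls and $O(m)$ words. One more call per component identifies the pairs that can leave it.

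Deleting these pairs and repeating yields the MECs of any given set of pairs within $n+1$ rounds. We need at most $k+n+2$ such decompositions, and at most $n^2$ further calls to find the reachable states. The total is below $kn^2T$. Rabin pairs are processed one at a time, keeping only the actions of the first accepting component found for each state.

*Tables.* The component problems are disjoint, so all tables together have $O(m)$ entries. We use floating-point numbers with $O(\log N)$ bits and unit roundoff $\upsilon=N^{-C}$, for a large constant $C$. The exponents are polynomially bounded in $N$. All of $m$, $T$, $1/\theta$ and $1/\zeta$ are at most $N$.

A computed sum is the exact sum of terms perturbed by relative amounts $O(N\upsilon)$. The batches have accuracy $\zeta/2$, while the proofs use only $\zeta$. The updates of $z$ change each entry by at most about half, so their rounding errors are $O(\upsilon)z_i$. The slack in Lemma A.2, in (7), in (10) and in the potential bound absorbs these errors.

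*The shaping function.* Differences of $V$ can be exponentially smaller than its range. We therefore store the states in increasing order of $V$, together with the consecutive gaps in floating point.

After an update, each difference is a signed sum of at most $n$ stored numbers. Add these exactly in order of decreasing magnitude, and stop when the remaining terms are below $\upsilon$ times the partial sum. Until then, the partial sum has $O(\log N)$ significant bits. This gives the exact sign and a relative error $O(\upsilon)$, so we can sort the states again and round the new gaps.

Since the gaps are nonnegative, rounding changes every pairwise difference by a relative amount $O(\upsilon)$. By (7), the stored function $\tilde V$ satisfies
$$|D_P|(\tilde V-V)\le O(T\upsilon)h.$$
Identity (3) holds for every shaping function, including $\tilde V$.

Each of $\sigma\hat c$, $gd$, $|D_{\hat P}|\tilde V$ and $\lambda h$ is at most $O(h/\theta)$. So the arithmetic errors in $r$ and $c'$ are at most $N^{-3}h$ when $C$ is large. They preserve positivity and are absorbed by the $O(\gamma^2)$ term in (4). The errors in the running sums $g$, $\bar g$, $h$ and $\tau$ are absorbed in the same way.

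Thus the algorithm uses $O(m\log N)$ bits, and each sweep or step takes $\mathrm{poly}(m,k,\log N)$ time. □
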